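\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Virtuous Smoothing of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global optimization calls for smooth underestimators of concave functions $f$, such as $f(w)=w^p$ with $0<p<1$, that vanish at $0$ and are too steep there. The $\delta$-smoothing $g$ replaces $f$ on $[0,\delta]$ by an interpolating cubic. The shift smoothing is $h(w):=f(w+\lambda)-f(\lambda)$. For increasing and strictly concave $f$, Xu, Lee and Skipper proved that $h\le g$ when $h'(0)=g'(0)$, provided that $f'''$ is decreasing and nonnegative on $(0,2\delta)$. We strengthen their work in four ways. (i) For concave $f$, assuming only that $f'''$ is nonincreasing on $(0,\delta]$, we prove that
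\[
f(w)-g(w)\le (1-w/\delta)^2(1+2w/\delta)\,\bigl(f(w)-h(w)\bigr)
\]
on $[0,\delta]$. The factor is best possible at every point, and the average error of $g$ is at most half that of $h$. (ii) Under alternating-sign conditions, we obtain the sharp factor for smoothing by polynomials of every degree $n\ge2$; the sharp ratio of average errors is $2/(n+1)$. (iii) We give a necessary and sufficient condition for all $\delta$-smoothings of a given degree to underestimate $f$. (iv) We order the smoothings of different degrees at equal slope, and we find the sharp factor ($19/27$ for cubics) by which they can fall short of an arbitrary underestimator with the same slope bound.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Solvers for Mixed-Integer Nonlinear Optimization (MINLO) call local nonlinear-optimization routines, which expect functions with a few continuous derivatives of moderate size. Root functions and the entropy function fail this expectation at $0$. Removing a neighborhood of $0$ from the domain is often not an option, because the value $0$ may encode a discrete decision. So one replaces such an $f$ by a smoother function that still vanishes at $0$. To keep control of the optimal value, the replacement should underestimate $f$, and it should do so as tightly as the largest tolerable slope allows.

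Two replacements are in use: shifting the argument of $f$, and fitting a cubic near $0$. For root functions and their relatives, the cubic is known to be at least as tight as the shift. We determine exactly how large a gain can be guaranteed, under weaker hypotheses, and for every order of smoothness.

\subsection{Prior work}
D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV} introduced the cubic smoothing $g$ for the square root. They compared it with the \emph{shift smoothing}
\[
h(w):=f(w+\lambda)-f(\lambda),
\]
choosing $\lambda>0$ \emph{fairly}, that is, so that $f'(\lambda)=g'(0)$. For $f(w)=w^{1/q}$ with integer $q\ge 2$, Lee and Skipper \cite{LS} proved that $g\le f$, and that $h\le g$ when $q\le10{,}000$. They also computed the average relative performance of both smoothings for root functions. A fit of higher degree was used for a water-network model in \cite{BDLLT}, but it is not a one-sided bound.

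Xu, Lee and Skipper \cite{XLS} settled both inequalities for all root functions. They showed that if $f'''$ is decreasing, then $g\le f$, the slope $g'(0)$ decreases with $\delta$, and the worst-case error increases with $\delta$ \cite[Theorems 10, 7 and 22]{XLS}. Their comparison with the shift is the strongest that we know of.

\begin{theorem}[{\cite[Theorem 23]{XLS}}]\label{thm:xls}
Let $f$ be continuous, increasing and strictly concave, with $f(0)=0$, and thrice differentiable away from $0$. Suppose that
\begin{itemize}
\item[\rm(I)] $f'''$ is decreasing on $(0,2\delta)$;
\item[\rm(II)] $f'''\ge0$ on $(0,2\delta)$.
\end{itemize}
Then the cubic $\delta$-smoothing $g$ and the fair shift smoothing $h$ satisfy $h\le g$.
\end{theorem}

Our main result, Theorem~\ref{thm:main}, removes (II), needs (I) only on $(0,\delta]$ and only in the weak sense, and does not need $f$ to be increasing. It replaces the conclusion $h\le g$ by a best-possible bound on the ratio of the errors, and it has a version for each degree. The proof in \cite{XLS} follows the zeros of successive derivatives of $g-h$. We instead attach an explicit multiplier to the fairness constraint. This gives an inequality that is linear in $f$, which we check on a few elementary functions.

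\subsection{Definition of $\delta$-smoothing of degree $n$}
Throughout, $0<\delta<U\le+\infty$, and $n\ge2$ is an integer. The function $f$ is continuous on $I:=[0,U)$ and differentiable on $(0,U)$, and $f(0)=0$. Derivatives of order two or more at $\delta$ are taken from the left. We write $x_+:=\max\{x,0\}$, and we use ``increasing'' and ``decreasing'' in the strict sense.

\begin{definition}
Suppose that $f$ has $n-1$ derivatives at $\delta$. Let $Pf$ be the unique polynomial of degree at most $n$ with
\[
Pf(0)=0,\qquad (Pf)^{(k)}(\delta)=f^{(k)}(\delta)\quad(0\le k\le n-1).
\]
The \emph{$\delta$-smoothing of degree $n$} is the function $g=g_{n,\delta}$ that equals $Pf$ on $[0,\delta]$ and $f$ on $(\delta,U)$. Its \emph{slope} is $L=L_n(\delta):=g'(0)$.
\end{definition}

The case $n=3$ is the smoothing of \cite{DFLV,LS,XLS}. If $f$ is smooth on $(0,U)$, then $g$ has $n-1$ continuous derivatives on $I$. We will use two conditions:
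\begin{gather}
(-1)^{n-1}f^{(n)}\text{ exists and is nonincreasing on }(0,\delta];\tag{$A_n$}\\
(-1)^{k-1}f^{(k)}(\delta)\ge0\quad\text{for }2\le k\le n.\tag{$B_n$}
\end{gather}
Both hold for all $n$ and $\delta$ when $-f''$ is \emph{completely monotone}, meaning that $(-1)^{k-1}f^{(k)}\ge0$ for all $k\ge2$. Products of completely monotone functions are completely monotone, so this covers the motivating examples of \cite{XLS}:
\begin{itemize}
\item the root functions;
\item the entropy $-w\log w$, where $-f''=1/w$;
\item the incremental entropy $w\log(1+1/w)$, where $-f''=w^{-1}(1+w)^{-2}$;
\item $\operatorname{ArcSinh}\sqrt w$, where $f'=\frac12w^{-1/2}(1+w)^{-1/2}$.
\end{itemize}

Our results are expressed through the following functions of $x\ge0$:
\[
b_k(x):=1-(1-x)_+^k,\qquad \rho_n(x):=(1-x)_+^{n-1}\bigl(1+(n-1)x\bigr).
\]
On $(0,1)$ we have $\rho_n'(x)=-n(n-1)x(1-x)^{n-2}$, so $\rho_n$ decreases there from $1$ to $0$. When $\delta$ is fixed, we may replace $f(w)$ by $f(\delta w)$ and $\lambda$ by $\lambda/\delta$, and so assume that $\delta=1$.

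In \S\ref{sec:general}, we derive two formulas for $g$. In \S\ref{sec:lower}, we characterize when the smoothings underestimate $f$, and we compare them with each other and with arbitrary underestimators. In \S\ref{sec:shift}, we prove the main inequality
\[
0\le f(w)-g(w)\le\rho_n(w/\delta)\bigl(f(w)-h(w)\bigr),
\]
show that it is sharp, and examine its hypotheses. We conclude in \S\ref{sec:concl}.

\section{General behaviors of $\delta$-smoothing of degree $n$}\label{sec:general}

In \S\ref{sec:rep}, we write $f$ and $g$ as mixtures of the functions $b_k$. In \S\ref{sec:conc}, we read off the shape of $g$. In \S\ref{sec:taylor}, we describe how $g$ depends on $\delta$.

\subsection{A mixture representation}\label{sec:rep}
The first formula below is a finite-interval form of the classical representation of multiply monotone functions (see \cite{Wil,Rak}). We include its short proof.

\begin{proposition}\label{prop:rep}
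Let $\delta=1$, and suppose that $f$ satisfies $(A_n)$. Put $c_k:=(-1)^{k-1}f^{(k)}(1)/k!$. Then there is a nonnegative measure $\nu$ on $(0,1)$, of finite mass $M$, such that for $w\in[0,1]$,
\begin{align}
f(w)&=\sum_{k=1}^n c_kb_k(w)+\int b_n(w/s)\,d\nu(s),\label{eq:repf}\\
g(w)&=\sum_{k=1}^n c_kb_k(w)+M\,b_n(w).\label{eq:repg}
\end{align}
In particular, $g\le f$.
\end{proposition}

\begin{proof}
By Darboux's theorem, a monotone derivative is continuous. So there is a nonnegative measure $\mu$ on $(0,1)$ with
\[
\mu\bigl((t,1)\bigr)=\frac{(-1)^{n-1}}{n!}\bigl(f^{(n)}(t)-f^{(n)}(1)\bigr)\qquad(0<t<1).
\]
For $0<w\le1$, Taylor's formula at $1$ and Tonelli's theorem give
\[
f(1)-f(w)-\sum_{k=1}^nc_k(1-w)^k
=n\int_w^1(t-w)^{n-1}\mu\bigl((t,1)\bigr)\,dt=\int(s-w)_+^n\,d\mu(s).
\]
Let $w\downarrow0$. By monotone convergence, $d\nu(s):=s^n\,d\mu(s)$ has the finite mass $M=f(1)-\sum_kc_k$. Substituting for $f(1)$ gives \eqref{eq:repf}.

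The right-hand side of \eqref{eq:repg} is a polynomial of degree at most $n$ that vanishes at $0$. Subtracting it from $f(w)$ leaves
\begin{equation}\label{eq:err}
\int\bigl[(1-w)^n-(1-w/s)_+^n\bigr]\,d\nu(s),
\end{equation}
which lies between $0$ and $M(1-w)^n$. Hence the polynomial matches $f$ and its first $n-1$ derivatives at $1$. So it is $Pf$, and $g\le f$.
\end{proof}

We will twice use the tangent inequality for the convex function $a\mapsto(1-a)_+^n$:
\begin{equation}\label{eq:tangent}
(1-a)_+^n\ge(1-w)^n-n(1-w)^{n-1}(a-w)\qquad(a\ge0,\ 0\le w\le1).
\end{equation}

\begin{corollary}\label{cor:upper}
Let $\delta=1$, and suppose that $f$ satisfies $(A_n)$. Then $f'(0):=\lim_{w\downarrow0}f(w)/w$ exists in $[L,+\infty]$, and it exceeds $L$ unless $f=g$. If it is finite, then
\[
f(w)-g(w)\le\bigl(f'(0)-L\bigr)\,w(1-w)^{n-1}\qquad(0\le w\le1).
\]
\end{corollary}

\begin{proof}
By concavity, $b_n(w/s)/w$ rises to $n/s$ as $w\downarrow0$. So \eqref{eq:repf} and \eqref{eq:repg} give $f'(0)-L=\int n(1/s-1)\,d\nu(s)$. By \eqref{eq:tangent} with $a=w/s$, the integrand in \eqref{eq:err} is at most $n(1/s-1)\,w(1-w)^{n-1}$.
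\end{proof}

\subsection{Increasing and concave}\label{sec:conc}
For cubics, \cite[Theorem 5]{XLS} tells exactly when $g$ inherits the shape of $f$. The following is enough for our purposes in every degree.

\begin{corollary}\label{cor:concave}
Suppose that $f$ is concave and satisfies $(A_n)$ and $(B_n)$. Then $g$ is concave, and it is increasing if $f$ is. If $f\ne g$, then there is a fair $\lambda\in(0,\delta]$.
\end{corollary}

\begin{proof}
Let $\delta=1$. On $[0,1]$, the function $b_1$ is linear, and the other terms of \eqref{eq:repg} are concave by $(B_n)$. Because $g'(1)=f'(1)$, the function $g$ is concave on $I$, and $g'\ge f'(1)$ on $[0,1]$. If $f$ is increasing, then $f'(1)>0$, so $g$ is increasing. If $f\neq g$, then $f'(0)>L\ge f'(1)$ by Corollary~\ref{cor:upper}, so $f'$ takes the value $L$ on $(0,1]$.
\end{proof}

\subsection{Dependence on $\delta$}\label{sec:taylor}
To vary $\delta$, it is convenient to divide by $w$. On $(0,U)$, define
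\[
\phi(w):=f(w)/w,\qquad\psi_n:=(-1)^n\phi^{(n)}.
\]

\begin{proposition}\label{prop:taylor}
If $f$ has $n-1$ derivatives at $\delta$, then $Pf(w)/w$ is the Taylor polynomial of $\phi$ at $\delta$ of degree $n-1$. If $f\in C^n(0,U)$, then for $w,\delta\in(0,U)$,
\begin{align}
f(w)-g_{n,\delta}(w)&=\frac{w}{(n-1)!}\int_0^\delta(t-w)_+^{n-1}\psi_n(t)\,dt,\label{eq:taylor}\\
L_n'(\delta)&=-\frac{\delta^{n-1}}{(n-1)!}\,\psi_n(\delta).\label{eq:slope}
\end{align}
\end{proposition}

\begin{proof}
Let $Q$ be that Taylor polynomial. By Leibniz's rule, $wQ(w)$ satisfies the conditions that define $Pf$. Then \eqref{eq:taylor} is the integral form of Taylor's remainder. Also $L_n(\delta)=Q(0)=\sum_{k<n}(-\delta)^k\phi^{(k)}(\delta)/k!$, and the derivative of this sum telescopes to \eqref{eq:slope}.
\end{proof}

\section{Lower bound for $f$}\label{sec:lower}

In \S\ref{sec:iff}, we find the exact condition for underestimation. We then compare $g$ with other underestimators of the same slope: smoothings of other degrees in \S\ref{sec:degree}, and arbitrary ones in \S\ref{sec:all}.

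\subsection{A necessary and sufficient condition}\label{sec:iff}
In \cite{XLS}, underestimation and monotonicity in $\delta$ are derived separately from the same sufficient condition. In their non-strict forms, the properties are in fact equivalent.

\begin{theorem}\label{thm:iff}
For $f\in C^n(0,U)$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\psi_n\ge0$ on $(0,U)$;
\item[\rm(b)] $g_{n,\delta}\le f$ for every $\delta\in(0,U)$;
\item[\rm(c)] the slope $L_n(\delta)$ is nonincreasing in $\delta$;
\item[\rm(d)] for every $w$, the error $f(w)-g_{n,\delta}(w)$ is nondecreasing in $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:slope}, (a) and (c) are equivalent. By \eqref{eq:taylor}, (a) implies (d). The error at $w$ vanishes when $\delta\le w$, so (d) implies (b). Finally, suppose that $\psi_n(\delta)<0$ for some $\delta$. By continuity and \eqref{eq:taylor}, we have $f<g_{n,\delta}$ immediately to the left of $\delta$. So (b) implies (a).
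\end{proof}

For $n=3$, condition (a) says that $w^3f'''-3w^2f''+6wf'-6f\le0$. In this case, its equivalence with (c) can already be read from the derivative computed in \cite[\S2.3]{XLS}. Example~\ref{ex:weak} will show that (a) is strictly weaker than $f'''$ being nonincreasing.

\subsection{Monotonicity in the degree}\label{sec:degree}
When the slope is held fixed, each additional order of smoothness gives a weaker bound at every point. The proof is a single-sign-change argument of a standard kind (see \cite{KN}).

\begin{theorem}\label{thm:degree}
Let $f\in C^n(0,U)$ and $\delta,\delta'\in(0,U)$. Suppose that
\begin{itemize}
\item $\psi_n$ is nonnegative and nonincreasing;
\item $L_{n+1}(\delta')\le L_n(\delta)$.
\end{itemize}
Then $g_{n+1,\delta'}\le g_{n,\delta}$ on $I$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:taylor}, $g_{n+1,\delta'}(w)=g_{n,\delta'}(w)+w\,\psi_n(\delta')(\delta'-w)_+^n/n!$. Together with \eqref{eq:taylor}, this gives, for $w>0$,
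\[
R(w):=(n-1)!\,\frac{g_{n,\delta}(w)-g_{n+1,\delta'}(w)}{w}=\int_0^U(1-w/t)_+^{n-1}\,t^{n-1}\chi(t)\,dt,
\]
where
\[
\chi(t):=\bigl(\psi_n(t)-\psi_n(\delta')\bigr)\mathbf 1_{t<\delta'}-\psi_n(t)\mathbf 1_{t<\delta}.
\]
The function $\chi$ is constant near $0$, bounded, and of bounded support. Letting $w\downarrow0$, we get
\[
\int_0^U t^{n-1}\chi(t)\,dt=(n-1)!\,\bigl(L_n(\delta)-L_{n+1}(\delta')\bigr)\ge0.
\]
Moreover, $\chi\le0$ on $(0,\delta)$ and $\chi\ge0$ on $(\delta,U)$, while $(1-w/t)_+^{n-1}$ is nondecreasing in $t$. Therefore $R(w)\ge(1-w/\delta)_+^{n-1}\int_0^Ut^{n-1}\chi(t)\,dt\ge0$.
\end{proof}

If $-f''$ is completely monotone, then the first hypothesis holds for every $n$. Indeed, $\psi_n\ge0$ for all $n\ge 2$ by Proposition~\ref{prop:rep} and Theorem~\ref{thm:iff}, and $\psi_n'=-\psi_{n+1}$.

\subsection{Comparison with arbitrary lower bounds}\label{sec:all}
Every underestimator of $f$ that vanishes at $0$ and has Lipschitz constant $L$ lies below $\min\{f(w),Lw\}$. The $\delta$-smoothing attains a fixed fraction of this ceiling.

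\begin{theorem}\label{thm:all}
Suppose that $f$ is nondecreasing and satisfies $(A_n)$ and $(B_n)$. Then for all $w\in I$,
\[
g(w)\ge\alpha_n\min\{f(w),Lw\},\qquad\text{where }\alpha_n:=1-(1-1/n)^n>1-1/e.
\]
The constant $\alpha_n$ is best possible, even for root functions. The fair shift smoothing satisfies no such inequality with a positive constant valid for all root functions.
\end{theorem}

\begin{proof}
Let $\delta=1$. Because $f\ge0$, we need only consider $w\le1$. All of the $c_k$ are nonnegative. By \eqref{eq:repf}, $f\le\sum_kc_kb_k+M$, so \eqref{eq:repg} gives $g\ge b_nf$. For $w\ge1/n$, this yields $g(w)\ge\alpha_nf(w)$.

Next, $b_k(w)/k=\int_0^w(1-x)^{k-1}dx\ge b_n(w)/n$ for $k\le n$, and $L=\sum_kkc_k+nM$. Hence $g\ge Lb_n/n$. For $w\le1/n$, concavity gives $b_n(w)\ge\alpha_nnw$ (an estimate familiar from \cite{GW}), so $g(w)\ge\alpha_nLw$.

Now take $f(w)=w^p$ and let $p\downarrow0$. The interpolation data at $1$ tend to $(1,0,\dots,0)$. So $g(1/n)\to b_n(1/n)=\alpha_n$ and $L\to n$, while $\min\{f(1/n),L/n\}\to1$. The fair shift $\lambda=(p/L)^{1/(1-p)}$ satisfies $\lambda\to0$ and $\lambda^p\to1$. Thus $h(1/n)=(1/n+\lambda)^p-\lambda^p\to0$.
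\end{proof}

\section{Comparison with shift smoothing}\label{sec:shift}

In \S\ref{sec:main}, we prove the main inequality, and in \S\ref{sec:sharp}, we show that it cannot be improved. In \S\ref{sec:role}, we give examples on the role of the hypotheses. In \S\ref{sec:roots}, we return to root functions.

\subsection{The ratio of the errors}\label{sec:main}
The shift smoothing is defined on $[0,U-\lambda)$. For concave $f$, its error $f-h$ vanishes at $0$ and has derivative $f'(w)-f'(w+\lambda)\ge0$. So this error is nonnegative and nondecreasing. We allow every shift whose slope at $0$ is at most that of $g$, which includes the fair one.

\begin{theorem}\label{thm:main}
Let $g$ be the $\delta$-smoothing of $f$ of degree $n\ge2$. Suppose that
\begin{itemize}
\item $f$ is concave on $I$;
\item $f$ satisfies $(A_n)$;
\item if $n\ge4$, then $f$ also satisfies $(B_n)$.
\end{itemize}
Let $\lambda\in(0,U)$ satisfy $f'(\lambda)\le g'(0)$. Then for all $w\in[0,U-\lambda)$,
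\begin{equation}\label{eq:main}
0\le f(w)-g(w)\le\rho_n(w/\delta)\,\bigl(f(w)-h(w)\bigr).
\end{equation}
In particular, $h\le g\le f$.
\end{theorem}

For the cubic, with $x:=w/\delta\le1$, the upper bound reads $g\ge h+(3x^2-2x^3)(f-h)$.

\begin{proof}
Let $\delta=1$. The first inequality is in Proposition~\ref{prop:rep}. The second is trivial for $w=0$ and for $w\ge1$. So fix $w\in(0,1)$ with $w+\lambda<U$, and write
\[
m:=n-1,\qquad\rho:=\rho_n(w)=(1-w)^m(1+mw)=(1-w)^n+nw(1-w)^m.
\]
For any function $u$ that meets our standing assumptions on $f$ and has $n-1$ derivatives at $1$, define
\[
\Lambda(u):=\rho\,\bigl[u(w)+u(\lambda)-u(w+\lambda)\bigr]-\bigl[u(w)-Pu(w)\bigr]-w(1-w)^m\bigl[(Pu)'(0)-u'(\lambda)\bigr].
\]
Here $w$ and $\lambda$ stay fixed as $u$ varies. So $\Lambda$ is linear, and it vanishes at $u(x)=x$. For $u=f$, the three brackets are $f(w)-h(w)$, $f(w)-g(w)$ and $g'(0)-f'(\lambda)\ge0$. Hence it suffices to prove that $\Lambda(f)\ge0$.

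\medskip\noindent\emph{Step 1: $\Lambda(u)\ge0$ for $u(x)=b_n(x/s)$, where $0<s<1$.}

This $u$ is identically $1$ near $1$, so $Pu=b_n$ on $[0,1]$ and $(Pu)'(0)=n$. Put
\[
a:=w/s,\qquad t:=(1-\lambda/s)_+\in[0,1),\qquad y:=(1-a)_+^n.
\]
Then $u(w)=1-y$, $\;u(w+\lambda)-u(\lambda)=t^n-(t-a)_+^n$, and $wu'(\lambda)=nat^m$. Substituting, and using $\rho=(1-w)^n+nw(1-w)^m$, we get
\[
\Lambda(u)=(1-\rho)y+nat^m(1-w)^m-\rho\,\bigl[t^n-(t-a)_+^n\bigr].
\]
Because $(t-x)_+\le t(1-x)_+$ for $x\ge0$, we have
\[
t^n-(t-a)_+^n=n\int_0^a(t-x)_+^m\,dx\le nt^m\int_0^a(1-x)_+^m\,dx=t^m(1-y).
\]
Also $(1-\rho)y\ge t^m(1-\rho)y$. Therefore
\[
\Lambda(u)\ge t^m\bigl[y+na(1-w)^m-\rho\bigr],
\]
and the last bracket is nonnegative by \eqref{eq:tangent}.

\medskip\noindent\emph{Step 2: $\Lambda(u)\ge0$ if $u$ satisfies $(A_n)$, the number $D:=u'(0)-u'(\lambda)$ is finite and nonnegative, and}
\begin{equation}\label{eq:decay}
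u'(x)-u'(x+\lambda)\ge(1-x)^mD\qquad(0<x<w).
\end{equation}

Integrating \eqref{eq:decay} shows that the first bracket in $\Lambda(u)$ is at least $Db_n(w)/n$. By Corollary~\ref{cor:upper}, the second bracket is at most $w(1-w)^m[u'(0)-(Pu)'(0)]$. Hence
\[
\Lambda(u)\ge\frac{D(1-w)^m}{n}\bigl[(1+mw)b_n(w)-nw\bigr]=\frac{D(1-w)^n(1-\rho)}{n}\ge0.
\]

\medskip\noindent\emph{Step 3: $\Lambda(f)\ge0$ for every $f$ that satisfies $(A_n)$ and $(B_n)$ and is concave on $[1,U)$.}

Let $r(x):=0$ for $x\le1$, and $r(x):=f(x)-f(1)-f'(1)(x-1)$ for $x>1$. Then \eqref{eq:repf} extends to all of $I$ as
\[
f(x)=c_1x+\sum_{k=2}^nc_kb_k(x)+r(x)+\int b_n(x/s)\,d\nu(s),
\]
where $c_2,\dots,c_n\ge0$. We may apply $\Lambda$ under the integral sign. For the terms involving $P$, this is \eqref{eq:repg}. For the derivative at $\lambda$, it follows from the bound $0\le\frac{d}{dx}b_n(x/s)\le n/x$, which is uniform in $s$. By Step 1, the integral makes a nonnegative contribution.

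The functions $r,b_2,\dots,b_n$ are differentiable, and on $[0,1]$ they are polynomials of degree at most $n$. So they satisfy $(A_n)$, and we check the other conditions of Step 2. The derivative $r'$ is nonincreasing and vanishes on $[0,1]$, so
\[
r'(x)-r'(x+\lambda)\ge-r'(\lambda)=D\ge0 .
\]
For $b_k$, we have $D=k[1-(1-\lambda)_+^{k-1}]\ge0$. From $(1-x-\lambda)_+\le(1-x)(1-\lambda)_+$, we obtain
\[
b_k'(x)-b_k'(x+\lambda)\ge(1-x)^{k-1}D\ge(1-x)^mD.
\]
Thus Step 2 applies to each of these functions, and $\Lambda(f)\ge0$.

\medskip\noindent\emph{Step 4: The remaining case.}

Concavity gives $f''(1)\le0$. So Step 3 proves the theorem unless $n=3$ and $f'''(1)<0$. In that case, we split off the negative part of $f'''$, which is continuous and bounded on $(0,1]$. Define
\[
\kappa(x):=\begin{cases}\int_0^x\bigl(-f'''(t)\bigr)_+\,dt,&0\le x\le1;\\ 0,&x>1,\end{cases}
\qquad u(x):=-\int_0^x(x-t)\kappa(t)\,dt,
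\]
and put $v:=f-u$. The function $u$ is continuously differentiable, and it is affine on $[1,U)$. On $(0,1]$ we have $u'''=\min\{f''',0\}$ and $v'''=\max\{f''',0\}$. So both $u$ and $v$ satisfy $(A_3)$.

Let $\sigma:=\inf\{x\in(0,1]:f'''(x)<0\}<1$. Then
\[
v''(1)=f''(1)-\int_\sigma^1f'''(t)\,dt=\lim_{x\downarrow\sigma}f''(x)\le0,\qquad v'''(1)=0.
\]
So $v$ satisfies $(B_3)$. It is also concave on $[1,U)$, and Step 3 gives $\Lambda(v)\ge0$.

For $u$, we have $u'(x)-u'(x+\lambda)=\int_x^{x+\lambda}\kappa$ and $D=\int_0^\lambda\kappa\ge0$. The function $\kappa$ is nonnegative and nondecreasing on $[0,1]$. If $x+\lambda\le1$, then $\int_x^{x+\lambda}\kappa\ge D$. Otherwise,
\[
\int_x^{x+\lambda}\kappa=\int_x^1\kappa\ge(1-x)\int_0^1\kappa\ge(1-x)D.
\]
In both cases \eqref{eq:decay} holds, so $\Lambda(u)\ge0$ by Step 2. Hence $\Lambda(f)=\Lambda(u)+\Lambda(v)\ge0$.
\end{proof}

Average performance was studied for root functions in \cite{LS}. Theorem~\ref{thm:main} gives a comparison of average errors that is uniform over the whole class.

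\begin{corollary}\label{cor:avg}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\delta+\lambda<U$. Then for every $q>0$,
\[
\int_0^\delta(f-g)^q\le\Bigl(\int_0^1\rho_n^{\,q}\Bigr)\int_0^\delta(f-h)^q .
\]
In particular,
\[
\int_0^\delta(f-g)\le\frac2{n+1}\int_0^\delta(f-h).
\]
\end{corollary}

\begin{proof}
On $[0,\delta]$, the function $\rho_n(w/\delta)^q$ is decreasing and $(f-h)^q$ is nondecreasing. By Chebyshev's integral inequality, the mean of their product is at most the product of their means. Now apply \eqref{eq:main}. For $q=1$, each of $(1-x)^n$ and $nx(1-x)^{n-1}$ has integral $1/(n+1)$ over $[0,1]$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
A single sequence of functions is extremal at all points at once. For $n=3$, its members satisfy every hypothesis of Theorem~\ref{thm:xls}, so restoring those hypotheses would not improve the factor.

\begin{theorem}\label{thm:sharp}
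Let $n\ge2$ and $\delta=1$. There is a sequence of functions $f_j$ on $[0,+\infty)$ such that
\begin{itemize}
\item $(-1)^{k-1}f_j^{(k)}$ is positive and decreasing on $(0,+\infty)$ for $1\le k\le n$, and $f_j'(0)=+\infty$;
\item the smoothing $g_j$ of degree $n$ and the fair shift smoothing $h_j$ satisfy
\[
f_j(w)-h_j(w)\to1\quad\text{and}\quad f_j(w)-g_j(w)\to\rho_n(w)\qquad\text{for every }w\in(0,1].
\]
\end{itemize}
Consequently, the factor in \eqref{eq:main} cannot be lowered at any $w\in(0,\delta)$, and all of the constants in Corollary~\ref{cor:avg} are best possible.
\end{theorem}

\begin{proof}
For small $\epsilon>0$, put $s:=1-\epsilon$, $\lambda:=\epsilon^2$, and
\[
\eta:=\frac1s\Bigl(1-\frac\lambda s\Bigr)^{n-1}-1=\epsilon+O(\epsilon^2),\qquad f(x):=b_n(x/s)+\eta\,b_n(x/\lambda).
\]
Then $g=(1+\eta)b_n$, and $f'(\lambda)=n(1+\eta)=g'(0)$, so $\lambda$ is fair. Uniformly for $\epsilon^2\le w\le1$,
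\begin{align*}
f(w)-h(w)&=\eta+b_n(w/s)+b_n(\lambda/s)-b_n\bigl((w+\lambda)/s\bigr)=\epsilon+O(\epsilon^2),\\
f(w)-g(w)&=b_n(w/s)-b_n(w)+\eta(1-w)^n\\
&=\epsilon\bigl[nw(1-w)^{n-1}+(1-w)^n\bigr]+O(\epsilon^2)=\epsilon\rho_n(w)+O(\epsilon^2).
\end{align*}
Here we used that $b_n$ and $b_n'$ are Lipschitz.

It remains to regularize $f$. For $\theta>0$, let
\[
\tilde f(x):=\frac1\theta\int_1^{1+\theta}f(\tau x)\,d\tau+\theta\sqrt x .
\]
The function $f^{(n-1)}$ is continuous and piecewise linear, and $(-1)^{k-1}f^{(k)}$ is nonnegative and nonincreasing for $1\le k\le n$ (for $k=n$, away from the two knots). Averaging preserves these signs and monotonicities, and it makes the $n$th derivative continuous on $(0,+\infty)$. Because of the square-root term, $\tilde f$ has the first listed property.

Keep $\epsilon$ fixed and let $\theta\downarrow0$. Then $\tilde f\to f$ uniformly on bounded intervals, and $\tilde f^{(k)}\to f^{(k)}$ pointwise on $(0,+\infty)$ for $k\le n-1$. So $P\tilde f\to Pf$. Because $f'$ is decreasing near $\lambda$, the fair shift of $\tilde f$ tends to $\lambda$. We can therefore choose $\theta$ so that passing from $f$ to $\tilde f$ changes both errors by at most $\epsilon^2$ on $[0,1]$. The functions $\tilde f/\epsilon$, along a sequence $\epsilon\downarrow0$, are the required $f_j$.

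On $[0,1]$, both errors lie between $0$ and $f_j(1)-h_j(1)$. So the claim about Corollary~\ref{cor:avg} follows by dominated convergence.
\end{proof}

\subsection{Role of the hypotheses}\label{sec:role}
We begin with natural cases that Theorem~\ref{thm:xls} does not reach.

\begin{example}
Let $f(w):=-w\log w-(1-w)\log(1-w)$ on $[0,1)$. Then $f'''(w)=w^{-2}-(1-w)^{-2}$ is decreasing, but it is negative for $w>1/2$. So (II) forces $\delta\le1/4$. Theorem~\ref{thm:main} applies with $n=3$ for every $\delta\in(0,1)$, and a fair shift always exists because $f'$ takes all real values. The theorem also applies to \cite[Example 20]{XLS}, in which $g$ is not even concave.\hfill$\Diamond$
\end{example}

In view of Theorem~\ref{thm:iff}, one might hope to weaken $(A_3)$ to $\psi_3\ge0$. This fails even for the conclusion $h\le g$.

\begin{example}\label{ex:weak}
Let $n=3$, $\delta=1$, $U=2$, and $\Psi(y):=y(1-y/2)_+^4$. For $y\ge0$,
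\[
\Psi'(y)=(1-y/2)_+^3(1-5y/2)\in[-1,1],\qquad\Psi''(y)=(1-y/2)_+^2(5y-4)\in[-4,4].
\]
For small $\epsilon>0$, let
\[
f(w):=3w-\frac{w^2}2+\epsilon w(1-w)^3+\frac{\epsilon^2}{10}\Psi(w/\epsilon).
\]
Then $f'(w)=3-w+O(\epsilon)$ and $f''(w)=-1+\Psi''(w/\epsilon)/10+O(\epsilon)$, so $f$ is increasing and strictly concave. From
\[
\phi(w)=3-\frac w2+\epsilon(1-w)^3+\frac{\epsilon}{10}\Bigl(1-\frac w{2\epsilon}\Bigr)_+^4
\]
we see that $\psi_3>0$. Thus every cubic smoothing underestimates $f$.

On $[0,1]$ we have $g(w)=3w-w^2/2$. For $0\le y\le 2$,
\[
f'(\epsilon y)-g'(0)=\epsilon\bigl(1-y+\Psi'(y)/10+O(\epsilon)\bigr).
\]
So the fair shift has $\lambda/\epsilon\in[0.85,1.15]$, an interval on which $\Psi''$ has a positive minimum. Hence $h''(0)=f''(\lambda)>-1=g''(0)$, and $h>g$ immediately to the right of $0$.\hfill$\Diamond$
\end{example}

Finally, three is the largest degree in which $(B_n)$ can be dropped.

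\begin{example}
Let $n\ge4$, $\delta=1$ and $U=2$. Let $Q$ be the quartic with $Q(0)=0$, $Q'(2)=1$ and $Q''(w)=-1-(1-3nw)^2$. For small $\epsilon>0$, the function
\[
f(w):=Q(w)+\epsilon w(1-w)^n
\]
is increasing and strictly concave on $I$. It satisfies $(A_n)$, because $(-1)^{n-1}f^{(n+1)}=-\epsilon(n+1)!$. On $[0,1]$ we have $g=Q$. Moreover,
\[
f'(0)=g'(0)+\epsilon,\qquad f''(0)=-2-2n\epsilon,\qquad f'''(0)=6n+O(\epsilon).
\]
So the fair shift is $\lambda=\epsilon/2+O(\epsilon^2)$, and $h''(0)=f''(\lambda)=-2+n\epsilon+O(\epsilon^2)>g''(0)$. Again $h>g$ immediately to the right of $0$.\hfill$\Diamond$
\end{example}

\subsection{Root functions}\label{sec:roots}
For root functions, our results insert an infinite chain of smoother functions between the two sides of the inequality $h\le g$ of \cite{XLS}. The limit of the chain is not piecewise defined.

\begin{corollary}\label{cor:roots}
Let $f(w):=w^p$ with $0<p<1$, and let $L>0$. Let $h$ be the shift smoothing with $h'(0)=L$. For each $n\ge2$, there is a unique $\delta_n$ with $L_n(\delta_n)=L$. Put $T:=\bigl(L\,\Gamma(2-p)\bigr)^{1/(1-p)}$ and
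\[
g_\infty(w):=(1-p)Lw\int_0^1\tau^{-p}e^{-Tw\tau}\,d\tau .
\]
Then $g_\infty$ is an entire function with $g_\infty'(0)=L$. On $[0,+\infty)$, it is nondecreasing and concave, and
\begin{gather*}
f\ge g_{2,\delta_2}\ge g_{3,\delta_3}\ge g_{4,\delta_4}\ge\cdots\ge g_\infty\ge h,\\
f(w)-g_\infty(w)\le(1+Tw)e^{-Tw}\bigl(f(w)-h(w)\bigr).
\end{gather*}
\end{corollary}

\begin{proof}
Let $\beta_n:=\int_0^1y^{-p}(1-y)^{n-1}dy=\Gamma(1-p)\Gamma(n)/\Gamma(n+1-p)$. We claim that
\[
g_{n,\delta}(w)=\frac{w^p}{\beta_n}\int_0^{w/\delta}y^{-p}(1-y)_+^{n-1}\,dy
=\frac{\delta^{p-1}w}{\beta_n}\int_0^1\tau^{-p}\Bigl(1-\frac{w\tau}\delta\Bigr)_+^{n-1}d\tau .
\]
The two integral expressions agree by a change of variable. The first equals $f$ for $w\ge\delta$, and it differs from $f$ by $O((\delta-w)^n)$ as $w\uparrow\delta$. On $[0,\delta]$, the second is a polynomial of degree $n$ that vanishes at $0$. This proves the claim.

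It follows that $L_n(\delta)=\delta^{p-1}/((1-p)\beta_n)$, which determines $\delta_n$. Because $\beta_n\sim\Gamma(1-p)n^{p-1}$, we have $n/\delta_n\to T$. So $\rho_n(w/\delta_n)\to(1+Tw)e^{-Tw}$, and $g_{n,\delta_n}(w)\to g_\infty(w)$ by dominated convergence. The formula for $g_\infty$ shows that it is entire with slope $L$ at $0$. The other assertions follow from Corollary~\ref{cor:concave} and Theorems~\ref{thm:degree} and~\ref{thm:main}, by passing to the limit.
\end{proof}

For the square root, $g_\infty(w)=\sqrt w\,\operatorname{erf}\bigl(\tfrac L2\sqrt{\pi w}\bigr)$. Removing a singularity with an error-function factor is an old device, going back at least to Ewald \cite{Ewa}. What the corollary adds is the place of this function in the chain, and its error bound.

\section{Conclusions}\label{sec:concl}
To apply our main theorem to the cubic smoothing of a concave function, one has a single condition to verify: $f'''$ is nonincreasing on the interval being replaced. The cubic then removes at least half of the average error of the fair shift on that interval. When $-f''$ is completely monotone, any order of smoothness can be had while still dominating the shift. By Theorem~\ref{thm:degree}, one should use the lowest degree that meets the needs of the solver.

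Theorem~\ref{thm:iff} characterizes the functions that are underestimated by all of their $\delta$-smoothings. We do not know a similar characterization of the concave functions whose $\delta$-smoothings all dominate the fair shift. Example~\ref{ex:weak} shows that the answer must be different.

\end{document}
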